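# Exact limits on estimating the optimal classification error from noisy soft labels

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can the Bayes error of a binary task be measured from imperfect soft labels? Ushio, Ishida and Sugiyama consider soft labels distorted by an unknown increasing map of slope at least $c$ and by zero-mean noise of variance at most $\sigma^2$. Given one hard label per instance, their bound for isotonic calibration levels off at $O(\sigma)$. We determine how far this can be improved.

The answer depends on a hypothesis that their theorem uses but does not state: the hard label must be conditionally independent of the noise. With it, the large-sample minimax error is exactly $\sigma/(4c)$. Without it, *no estimator attains $O(\sigma)$*. The minimax error is then asymptotic to $\sqrt{\sigma/(2\pi c)}$, and it is attained by an estimator built from Stein's equation. For soft labels that average $m$ votes, it is asymptotic to $(2\pi)^{-3/4}c^{-1/2}m^{-1/4}$. We also find the rates for partial dependence and for flat corruption functions, the latter being a question left open in the original work.

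## 1 Introduction

A benchmark score is hard to interpret until one knows how much of the remaining error is avoidable. The unavoidable part is the *Bayes error*. Ishida et al. [1] showed that it can be estimated from *soft labels*, the posterior class probabilities, without access to the instances.

Real soft labels are distorted. Ushio et al. [2] therefore recalibrate them by isotonic regression against one hard label per instance. For an unknown increasing corruption $f$ with $f'\ge c$, followed by noise of level $\sigma$, they bound the error from $n$ examples by $O(\sigma+n^{-1/3})$ [2, Section 3.3]. They give no lower bound, and they leave open what happens when $f'$ can vanish.

Their statement asks only that the noise have mean zero and bounded variance. The proof also needs the noise to be independent of the hard label given the instance. This is natural when the two labels are collected separately, but it fails when one is made from the other. In the peer-review data of [2], for example, the soft label is an average review score and the hard label is the decision taken after reading those scores. We call such dependence *leakage*. One might expect leakage of size $\sigma$ to cost $O(\sigma)$, at least for a well-designed estimator. We show that it costs much more.

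**Contribution of this paper.** Call the large-sample minimax error the *error floor*.

First, we compute the floor exactly when there is no leakage. Second, we compute it with leakage, including the leading constant. Third, we find its order for flat corruption functions and for intermediate degrees of dependence. For $f'\ge c$ and small noise, the results are as follows.

| Soft label | Relation between noise and hard label | Error floor |
|---|---|---|
| noise level $\sigma$ | independent given the instance | $\sigma/(4c)$ |
| noise level $\sigma$ | uncorrelated given the instance | $\Theta((\sigma/c)^{2/3})$ |
| noise level $\sigma$ | unrestricted | $\sim\sqrt{\sigma/(2\pi c)}$ |
| mean of $m$ votes | independent given the instance | $O(1/(cm))$ |
| mean of $m$ votes | unrestricted | $\sim(2\pi)^{-3/4}c^{-1/2}m^{-1/4}$ |

Thus $O(1/\delta)$ votes per instance suffice for a floor of $\delta$ if the hard label is collected independently. Otherwise $\Theta(1/\delta^4)$ votes are needed.

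## 2 Fine-grained analysis of independent noise

### 2.1 Preliminaries

**Formulation and notations.** Let $x$ be an instance with label $y\in\{0,1\}$. The clean soft label is $\eta=\mathbb P(y=1\mid x)$, and the Bayes error is $\beta=\mathbb E\min\{\eta,1-\eta\}$. The corrupted soft label $z\in[0,1]$ satisfies
$$z=f(\eta)+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \mathbb E[\epsilon^2\mid x]\le\sigma^2, \tag{1}$$
where $f:[0,1]\to\mathbb R$ is unknown and increasing. We observe $n$ independent copies of $(z,y)$. Our lower bounds also apply if the moment conditions are read unconditionally, since that enlarges the model.

We use the following classes of distributions.

- $\mathcal P(c,\sigma)$ consists of those satisfying (1) with $f$ differentiable and $f'\ge c$.
- $\mathcal V(c,m)\subset\mathcal P(c,1/(2\sqrt m))$ is the vote model, in which $mz\sim\mathrm{Bin}(m,f(\eta))$ given $x$.
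- The superscript "ind" adds the requirement that $\epsilon$ and $y$ are independent given $x$.

The minimax error and the error floor of a class $\mathcal C$ are
$$R_n(\mathcal C)=\inf_{\hat\beta}\sup_{P\in\mathcal C}\mathbb E|\hat\beta-\beta|,\qquad R_\infty(\mathcal C)=\lim_{n\to\infty}R_n(\mathcal C).$$
Every class in this paper has $R_n\ge\max\{R_\infty,1/(12\sqrt n)\}$ (Lemma 7).

Put $Y=2y-1$, $s=2\eta-1$, $p=f(\eta)$, $p_*=f(1/2)$ and $A=\mathbb E|s|$, so that $\beta=(1-A)/2$. The condition $f'\ge c$ implies
$$\operatorname{sign}(s)=\operatorname{sign}(p-p_*),\qquad |s|\le 2|p-p_*|/c. \tag{2}$$

Let $\mathbb E_n$ denote the sample average and $\mathcal H$ the set of nondecreasing functions $\mathbb R\to[-1,1]$. Sampling error is measured by
$$D_n=\tfrac12\sup_{h\in\mathcal H}|(\mathbb E_n-\mathbb E)Yh(z)|,\qquad D_n'=\tfrac12\sup_{h\in\mathcal H}|(\mathbb E_n-\mathbb E)h(z)|.$$
Both have expectation at most $4/\sqrt n$ (Lemma 8). Throughout, $Z$ is standard normal.

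**Isotonic calibration.** Let $\hat\eta_i$ be the least-squares fit of $y_i$ by a nondecreasing function of $z_i$. The estimator of [2] is $\hat\beta^{\rm iso}=\frac1n\sum_i\min\{\hat\eta_i,1-\hat\eta_i\}$.

### 2.2 Main results

Proofs for this section are in Appendix B.

**Theorem 1.** *On $\mathcal P^{\rm ind}(c,\sigma)$,*
$$-D_n\le\hat\beta^{\rm iso}-\beta\le\frac{\sigma}{2c}+D_n.$$
*If $\sigma\le\min\{c/2,1/4\}$, then for every $n$,*
$$\frac{\sigma}{4c}\le R_n(\mathcal P^{\rm ind}(c,\sigma))\le\frac{\sigma}{4c}+\frac4{\sqrt n}.$$

The floor is attained by $\hat\beta^{\rm iso}-\sigma/(4c)$. The lower bound uses two indistinguishable distributions, one of which is noiseless. Hence every estimator that is consistent in the absence of noise has worst-case limiting error at least $\sigma/(2c)$. Among such estimators, isotonic calibration is exactly optimal.

**Independent votes.** When the noise is known to be binomial, a standard moment argument does better. We record this for comparison with Section 3.

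**Proposition 2.** $R_\infty(\mathcal V^{\rm ind}(c,m))\le\dfrac{\pi}{2c(m+1)}$.

## 3 Estimation under leakage

### 3.1 Preliminaries

Without independence, isotonic calibration fails at every noise level.

**Example 1.** Let $\eta\equiv1/2$, let $f$ be the identity, and let $z=1/2+\sigma Y$ with $0<\sigma\le1/2$. Then (1) holds, but $\hat\beta^{\rm iso}=0$ and $\beta=1/2$. The same failure occurs if $z$ averages an odd number of fair votes and $y$ is their majority.

The next example defeats every estimator.

**Example 2.** Let $\xi_1,\dots,\xi_N$ be independent fair signs with partial sums $S_j$, where $N\ge2$. Put $z=1/2+S_N/(2N)$ and $Y=\xi_J$, where $J$ is an independent random index. By exchangeability, the law of $(z,y)$ does not depend on the law of $J$. Consider two explanations of these data.

1. The instance is $S_N$ and $J$ is uniform. Then $z=\eta$, so the soft labels are clean, and $\beta=\frac12-\frac{\mathbb E|S_N|}{2N}$.
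2. The instance is $S_{N-1}$ and $\epsilon=\xi_N/(2N)$. The index $J$ equals $N$ with probability $1/2$ and is otherwise uniform on the remaining indices. Then $f$ is affine with slope $2(N-1)/N$, and $\beta=\frac12-\frac{\mathbb E|S_{N-1}|}{4(N-1)}$.

Both belong to $\mathcal P(1,\sigma)$ with $\sigma=1/(2N)$. Their Bayes errors differ by $(1+o(1))\frac12\sqrt{\sigma/\pi}$.

So the floor is at least of order $\sqrt\sigma$, even if the label can only be positively correlated with the noise. The example also shows that independence cannot be verified from the data.

### 3.2 Proposed method

Isotonic calibration estimates $A$ by $\sup_{h\in\mathcal H}\mathbb E_n[Yh(z)]$ (Lemma 9). A steep $h$ can exploit leakage, so we charge each candidate for its slope. The best profile turns out to be
$$\psi(v)=\operatorname{sign}(v)\left(1-\mathbb E e^{-|vZ|}\right),$$
the bounded solution of Stein's equation $\psi'(v)-v\psi(v)=\mathbb E|Z|-|v|$.

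Write $\psi_{t,w}(z)=\psi((z-t)/w)$. Let $\tau\in(0,\sigma]$ be a bound on $\mathbb E[|\epsilon|\mid x]$; the choice $\tau=\sigma$ is always valid. We define
$$\hat\beta^{\rm pen}=\frac12-\frac12\sup_{t\in\mathbb R,\ w\ge\tau}\left\{\mathbb E_n\!\left[Y\psi_{t,w}(z)-\tau\psi_{t,w}'(z)\right]-\frac{3\sigma^2}{2w^2}\right\}. \tag{3}$$
This estimator is instance-free and does not use $c$.

### 3.3 Theoretical guarantee and matching lower bound

Proofs for this section are in Appendix C.

**Theorem 3.** *Let $P\in\mathcal P(c,\sigma)$ satisfy $\mathbb E[|\epsilon|\mid x]\le\tau\le\min\{\sigma,c\}$. Then*
$$-(D_n+D_n')\le\hat\beta^{\rm pen}-\beta\le\Delta+D_n+D_n',\qquad \Delta=\sqrt{\frac{2\tau}{\pi c}}+\frac{3\sigma^2}{2c\tau}.$$
*In particular, $\hat\beta^{\rm pen}-\Delta/2$ has expected error at most $\Delta/2+8/\sqrt n$.*

Our main result is that the leading term cannot be improved, even in its constant.

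**Theorem 4.** *Fix $c>0$. As $\sigma\to0$ and $m\to\infty$, respectively,*
$$R_\infty(\mathcal P(c,\sigma))\sim\sqrt{\frac{\sigma}{2\pi c}},\qquad R_\infty(\mathcal V(c,m))\sim\frac{1}{(2\pi)^{3/4}\,c^{1/2}\,m^{1/4}}.$$
*The lower bounds hold even if $f$ is known to be affine and the law of $z$ given $f(\eta)$ is known. In the vote model, they hold even if the individual votes are observed.*

Restricting to a parametric family of corruptions therefore does not help if the family contains the affine maps. If $f$ itself is known, however, applying $f^{-1}$ to the clipped soft labels gives bias at most $\sigma/c$ under any leakage. The square root arises only when unknown corruption and leakage occur together.

The unshifted estimator (3) loses a factor of two against Theorem 4. This is the exact price of not knowing $c$.

**Corollary 5.** *Suppose an estimator may depend on $\sigma$ but not on $c$, and that for every $c>0$,*
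$$\limsup_{n\to\infty}\sup_{\mathcal P(c,\sigma)}\mathbb E|\hat\beta-\beta|\le(\lambda+o(1))\sqrt{\frac{\sigma}{2\pi c}}\qquad(\sigma\to0).$$
*Then $\lambda\ge2$.*

## 4 Flat corruption functions and partial leakage

We now drop the assumption $f'\ge c$. Let $\phi$ be continuous on $[0,1/2]$, with $\phi(0)=0$ and with $\phi(r)/r$ positive and nondecreasing. We require only that $f$ be increasing and that
$$|f(\eta)-f(1/2)|\ge\phi(|\eta-1/2|)\qquad\text{for all }\eta\in[0,1]. \tag{4}$$

For an integer $k\ge1$, let $\mathcal Q_k(\phi,\sigma)$ consist of the distributions that satisfy (1), (4) and
$$\mathbb E[|\epsilon|^k\mid x]\le\sigma^k,\qquad \operatorname{Cov}(y,\epsilon^j\mid x)=0\quad(1\le j<k).$$
Thus $k=1$ allows arbitrary leakage, and $k=2$ means $\mathbb E[\epsilon\mid x,y]=0$. Let $\mathcal Q_\infty(\phi,\sigma)$ require (1), (4) and conditional independence.

**Theorem 6.** *Let $k\in\{1,2,\dots,\infty\}$, and let $r_k$ solve $r^{1/k}\phi(r)=\sigma$. For all $\sigma$ below a threshold depending on $\phi$ and $k$, and for all $n$,*
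$$R_n(\mathcal Q_k(\phi,\sigma))\asymp r_k+n^{-1/2},$$
*with constants depending only on $k$. The rate is attained without knowledge of $\phi$. For $k=\infty$ it is attained by isotonic calibration.*

The proof is in Appendix D. For $\phi(r)=cr^\alpha$ with $\alpha\ge1$, the floor has order $(\sigma/c)^{1/(\alpha+1/k)}$.

**Flatness matters only at the decision boundary.** For independent noise the floor has order $\phi^{-1}(\sigma)$, which answers the question raised in [2]. Their overconfident corruption, with parameters $a=0.4$ and $b=0.5$, is flat near $0$ and $1$. It nevertheless satisfies (2) with $c=1$, and the upper bound of Theorem 1 uses nothing else about $f$. This accounts for the success of isotonic calibration in that experiment.

**Moment conditions cannot replace independence.** For $\alpha=1$ the exponents are $1/2,\ 2/3,\ 3/4,\dots$, and the lower bounds hold with $f'\ge c$. No finite $k$ restores an $O(\sigma)$ guarantee.

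## 5 Conclusion and discussion

The noise term in the guarantee of [2] can be reduced to $\sigma/(4c)$, and no further, when the hard label is collected independently. Otherwise it must be replaced by $\sqrt{\sigma/(2\pi c)}$ to leading order. The practical lesson is that whoever supplies the hard label should not see the soft label.

These are worst-case results, and the difficult distributions have $\eta$ close to $1/2$. They show that the peer-review estimates of [2] are not covered by an $O(\sigma)$ guarantee, but not that those estimates are inaccurate. We have not determined the sharp constants for $2\le k<\infty$ or the exact floor for a small number of votes.

## A Related work

The closest work is [2]. Its sequel [3] carries the corruption model, including additive noise, over to the balanced error rate and the AUC, and proves upper bounds for isotonic plug-in estimators. We know of no earlier lower bound on the noise term in this model. In statistics, leakage is called differential measurement error [6].

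Square-root phenomena are known for calibration. Błasiok et al. [4] show that prediction–label pairs determine the distance to calibration only up to a quadratic gap. Hartline et al. [5] show that post-processing a predictor within distance $\delta$ of a calibrated one gives optimal decision loss $\Theta(\sqrt\delta)$. Example 1 is a variant of the standard example in that literature, and the smoothing trade-off behind the order of Theorem 3 is the one in [5]. In those works the probability scale is known, so the Bayes error itself can be estimated to $O(\delta)$. Their lower bounds therefore do not give ours.

Several of our tools are standard. Lemma 9 is a form of the equivalence between isotonic regression and the ROC convex hull [7], and the replacement of $n^{-1/3}$ by $n^{-1/2}$ follows routinely from it. Proposition 2 uses the moment method for binomial mixtures, as in [8]. For Stein's equation, see [9]. Appendix D uses the familiar parity construction for limited independence.

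## B Supplementary for Section 2

### B.1 Basic lemmas

**Lemma 7.** *If two members of a class have the same law of $(z,y)$ and Bayes errors differing by $d$, then $R_n\ge d/2$ for all $n$. Moreover, every class above has $R_n\ge1/(12\sqrt n)$.*

*Proof.* Le Cam's two-point inequality gives $R_n\ge\frac d2(1-\mathrm{TV})$, where TV is the total variation distance between the two laws of the sample. This proves the first claim.

For the second, compare $\eta\equiv1/2$ with $\eta\equiv1/2-d$, where $d=(8n)^{-1/2}$. In each case shift an admissible $f$ so that $p=1/2$. Take $\epsilon=0$, or independent votes in the vote model. The Kullback–Leibler divergence of the second sample from the first is at most $4nd^2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, so $R_n\ge d/4$. ∎

**Lemma 8.** *Both $\mathbb ED_n$ and $\mathbb ED_n'$ are at most $4/\sqrt n$.*

*Proof.* By symmetrization, each is at most $\frac1n\mathbb E\sup_h|\sum_i\xi_ih(z_i)|$ for independent fair signs $\xi_i$. After sorting the $z_i$, the vector $(h(z_i))_i$ is a convex combination of vectors $(-1,\dots,-1,1,\dots,1)$. The supremum is therefore at most $\max_j|S_j|+\max_j|S_n-S_j|$ for a simple random walk $S$. By Doob's $L^2$ inequality, each maximum has expectation at most $2\sqrt n$. ∎

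**Lemma 9.** $\hat\beta^{\rm iso}=\frac12-\frac12\sup_{h\in\mathcal H}\mathbb E_n[Yh(z)]$.

*Proof.* The vector $\hat s=2\hat\eta-1$ is the projection of $(Y_i)$ onto the cone of nondecreasing functions of $z$. Hence $\mathbb E_n[Yh]\le\mathbb E_n[\hat sh]\le\mathbb E_n|\hat s|$ for $h\in\mathcal H$. On each of its level sets, $\hat s$ is the average of $Y$, so equality holds for $h=\operatorname{sign}\hat s$. Finally, $\hat\beta^{\rm iso}=(1-\mathbb E_n|\hat s|)/2$. ∎

### B.2 Proof of Theorem 1

Let $q(v)=\operatorname{sign}(v)\,(1-(1-|v|/2)_+^2)$. This is an odd function in $\mathcal H$.

**Lemma 10.** *If $u\ge0$, $\mathbb EV=0$ and $\mathbb EV^2\le1$, then $u\,\mathbb E[1-q(u+V)]\le1/2$.*

*Proof.* For $b\ge2$ put $a=2/(b^2+4b-4)$. We claim that $1-q(v)\le a(b-v)^2$ for all $v$.

- For $v\ge2$, the left side is zero.
- On $[0,2]$, the claim is the affine inequality $1-v/2\le\sqrt a\,(b-v)$. It holds at $v=2$, and it holds at $v=0$ because $ab^2\ge1$.
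- On $[-2,0]$, the left side is $2-(v+2)^2/4$. Cauchy–Schwarz gives
$$(b+2)^2\le(1/a+4)\left(a(b-v)^2+(v+2)^2/4\right),$$
and $1/a+4=(b+2)^2/2$. This proves the claim there.
- For $v\le-2$, the left side is constant and the right side is at least its value at $-2$.

Take $b=\max\{u,2\}$, so that $u\,\mathbb E[1-q(u+V)]\le ua((b-u)^2+1)$. For $u\le2$, the right side equals $\frac12+\frac14(u-1)^2(u-2)\le\frac12$. For $u\ge2$, it equals $2u/(u^2+4u-4)\le\frac12$. ∎

*Upper bound.* Independence gives $\mathbb E[Yh(z)]=\mathbb E[sh(z)]\le A$ for every $h\in\mathcal H$. Now take $h(z)=q((z-p_*)/\sigma)$. Condition on $x$, and put $u=|p-p_*|/\sigma$ and $V=\operatorname{sign}(s)\epsilon/\sigma$. By (2) and Lemma 10,
$$\mathbb E[|s|-sh(z)\mid x]\le\frac{2\sigma}{c}\,u\,\mathbb E[1-q(u+V)\mid x]\le\frac\sigma c.$$
Thus $A-\sigma/c\le\sup_h\mathbb E[Yh(z)]\le A$. Lemma 9 gives the first statement. Subtracting $\sigma/(4c)$ and using Lemma 8 gives the upper bound on $R_n$.

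*Lower bound.* Let $\eta=1/2+x\sigma/c$, and let $f$ be affine with $f(1/2)=1/2$. Consider two distributions.

1. The instance $x$ is a fair sign, $f$ has slope $c$, and $\epsilon/\sigma$ is an independent fair sign.
2. The instance takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, $f$ has slope $2c$, and $\epsilon=0$.

In both, $z-1/2$ takes the values $-2\sigma,0,2\sigma$ with probabilities $\frac14,\frac12,\frac14$. In both, $\mathbb P(y=1\mid z)-1/2$ takes the corresponding values $-\sigma/c,0,\sigma/c$. The Bayes errors are $\frac12-\frac\sigma c$ and $\frac12-\frac\sigma{2c}$. Apply Lemma 7. ∎

### B.3 Proof of Proposition 2

Let $A_m=\sup_Q\mathbb E[sQ(p)]\le A$, where $Q$ ranges over polynomials of degree at most $m$ with $|Q|\le1$ on $[0,1]$. For $j\le m$, the bounded variable $Y\binom{mz}{j}/\binom mj$ has mean $\mathbb E[sp^j]$. The coefficients of $Q$ are bounded in terms of $m$, so $A_m$ can be estimated uniformly consistently.

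If $p_*\notin(0,1)$, then $s$ does not change sign and $A_m=A$. Otherwise write $p=(1-\cos\vartheta)/2$ and $p_*=(1-\cos\vartheta_*)/2$ with $\vartheta,\vartheta_*\in[0,\pi]$, and put $d=|\vartheta-\vartheta_*|$. The degree-$m$ Fejér mean of the even periodic function $\vartheta\mapsto\operatorname{sign}(p-p_*)$ is an admissible $Q(p)$.

The Fejér kernel has mass at most $\pi/((m+1)d)$ outside $(-d,d)$, and (2) gives $|s|\le d/c$. Hence $|s|-sQ(p)\le2\pi/(c(m+1))$. So $A_m$ locates $\beta$ in an interval of length $\pi/(c(m+1))$. Use its midpoint. ∎

## C Supplementary for Section 3

### C.1 Proof of Theorem 3

The function $\psi$ is odd and belongs to $\mathcal H$. Its derivative $\psi'(v)=\mathbb E[|Z|e^{-|vZ|}]$ is unimodal, takes values in $[0,1]$, and is $1$-Lipschitz. Moreover,
$$\psi'(v)+|v|(1-|\psi(v)|)=\sqrt{\frac2\pi}\int_0^\infty(r+|v|)e^{-|v|r-r^2/2}\,dr=\sqrt{\frac2\pi}. \tag{5}$$

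Let $J(t,w)$ be the expression in braces in (3), with $\mathbb E$ in place of $\mathbb E_n$. Since $\psi'_{t,w}$ is nonnegative and $w^{-2}$-Lipschitz,
$$\left|\mathbb E[Y\psi_{t,w}(z)]-\mathbb E[s\psi_{t,w}(p)]\right|\le\tau\,\mathbb E\psi_{t,w}'(p)+\frac{\sigma^2}{2w^2},$$
$$\tau\left|\mathbb E\psi'_{t,w}(z)-\mathbb E\psi'_{t,w}(p)\right|\le\frac{\sigma^2}{w^2}.$$
Together these give
$$\mathbb E[s\psi_{t,w}(p)-2\tau\psi'_{t,w}(p)]-\frac{3\sigma^2}{w^2}\le J(t,w)\le\mathbb E[s\psi_{t,w}(p)]\le A.$$

Choose $t=p_*$ and $w=\sqrt{c\tau}\ge\tau$, and put $v=(p-p_*)/w$. By (2), $s$ has the sign of $v$ and $|s|\le2\sqrt{\tau/c}\,|v|$. Hence, by (5),
$$A-J(t,w)\le2\sqrt{\frac\tau c}\;\mathbb E\left[|v|(1-|\psi(v)|)+\psi'(v)\right]+\frac{3\sigma^2}{c\tau}=2\Delta.$$
Therefore $A-2\Delta\le\sup J\le A$.

Finally, $\psi_{t,w}\in\mathcal H$. For $w\ge\tau$, the function $\tau\psi'_{t,w}$ is unimodal with values in $[0,1]$, so it equals $(h_1-h_2)/2$ for some $h_1,h_2\in\mathcal H$. Replacing $\mathbb E$ by $\mathbb E_n$ thus changes the supremum by at most $2(D_n+D_n')$. Lemma 8 completes the proof. ∎

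### C.2 Two distributions with the same observations

The next lemma hides a linear trend in $\eta$ inside the dependence between the label and the noise. A *channel* $\kappa_\sigma(u,\cdot)$ is a conditional density of $z$ given $p=1/2+u$. Write $e_L=\mathbb E[\,|Z|\mid|Z|\le L\,]$.

**Lemma 11.** *Let $\nu$ be positive, even and continuous on $[-M,M]$, and put $\mu=\int_{-M}^M|v|\nu(v)\,dv$. Suppose that for some $u_0>0$ and all small $\sigma$,*
$$\sigma\kappa_\sigma(u,\tfrac12+u+\sigma v)\ge\nu(v)\qquad(|u|\le u_0,\ |v|\le M).$$
*Fix $c,L>0$ and $\theta\in(0,1)$. For all small $\sigma$, there are distributions $P_+$ and $P_-$ with this channel such that:*

1. *their corruption functions are affine, with slopes $2c/(1\pm\theta)\ge c$;*
2. *they have the same law of $(z,y)$;*
3. *their Bayes errors differ by $\theta e_L\sqrt{\mu\sigma/c}$.*

*Proof.* Put $w=\sqrt{c\mu\sigma}$. In both distributions the instance is $u$, with density $\rho(u)\propto e^{-u^2/(2w^2)}$ on $[-Lw,Lw]$, and $z$ is drawn from the channel. For small $\sigma$ we have $Lw\le u_0$.

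On this interval let $F(u)=\rho(u)-\rho(Lw)$. Then
$$0\le F\le\rho,\qquad F(\pm Lw)=0,\qquad F'(u)=-u\rho(u)/w^2.$$
Let $\gamma(v)=\int_{|v|}^M\nu$ for $|v|\le M$, and $\gamma(v)=0$ otherwise. This function is Lipschitz, and $\int\gamma=\mu$.

With $v=(z-\frac12-u)/\sigma$, define $G(u,z)=F(u)\gamma(v)$. For $0<|v|<M$,
$$\partial_uG=F'(u)\gamma(v)+\sigma^{-1}F(u)\operatorname{sign}(v)\nu(v). \tag{6}$$
For these $v$, set
$$\chi(u,z)=-\frac{\theta\,\partial_uG(u,z)}{\rho(u)\kappa_\sigma(u,z)},$$
and set $\chi=0$ otherwise. This function has three properties.

(a) *It is bounded away from one in absolute value.* By (6) and the channel assumption,
$$|\chi|\le\theta\left(1+\frac{L\sigma}{w}\max\frac\gamma\nu\right).$$
The right side tends to $\theta$ as $\sigma\to0$.

(b) *It has mean zero given $z$.* The function $G$ is Lipschitz in $u$ and vanishes at $u=\pm Lw$. Hence $\int\chi\rho\kappa_\sigma\,du=-\theta\int\partial_uG\,du=0$.

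(c) *It has a linear mean given $u$.* The second term of (6) is odd in $v$, so
$$\mathbb E[\chi\mid u]=-\theta\sigma\mu F'(u)/\rho(u)=\theta u/c.$$

Define $P_\pm$ by drawing the label so that
$$\mathbb E[Y\mid u,z]=u/c\pm\chi(u,z).$$
This is legitimate for small $\sigma$, by (a) and because $Lw\to0$. By (b), the two laws of $(z,y)$ coincide.

By (c), $s=(1\pm\theta)u/c$. Thus $p=\frac12+\frac{2c}{1\pm\theta}(\eta-\frac12)$. The Bayes errors are $\frac12-\frac{1\pm\theta}{2c}\mathbb E|u|$, and $\mathbb E|u|=we_L$. ∎

Only the values of $f$ in a shrinking neighborhood of $1/2$ matter here. If $c<1$, they can be continued with $f'\ge c$ so that $f$ maps $[0,1]$ into $[0,1]$. Imposing that range restriction therefore leaves the two floors in Theorem 4 unchanged for $c<1$.

### C.3 Proofs of Theorem 4 and Corollary 5

*General noise.* Theorem 3 with $\tau=\sigma$ gives $R_\infty\le\sqrt{\sigma/(2\pi c)}+3\sigma/(4c)$ for $\sigma\le c$.

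For the lower bound, let $\epsilon/\sigma$ have a positive, even, continuous density $\nu$ on $[-1,1]$, independently of $u$. Then (1) holds, and $z\in[0,1]$ for small $\sigma$. Lemmas 7 and 11 give $R_\infty\ge\frac12\theta e_L\sqrt{\mu\sigma/c}$ for all small $\sigma$. We can take $\mu$ and $\theta$ arbitrarily close to $1$, and $e_L$ arbitrarily close to $\sqrt{2/\pi}$.

*Votes, upper bound.* Here $\sigma=1/(2\sqrt m)$. If $p(1-p)\le1/(2\pi)$, Cauchy–Schwarz gives $\mathbb E[|\epsilon|\mid x]\le(2\pi m)^{-1/2}$. For the remaining $p$, the central limit theorem holds uniformly, and bounded second moments give
$$\sqrt m\,\mathbb E[|\epsilon|\mid x]\to\sqrt{2p(1-p)/\pi}\le(2\pi)^{-1/2}$$
uniformly. Theorem 3 thus applies with $\tau=(1+o(1))(2\pi m)^{-1/2}$, and $\Delta/2\sim(2\pi)^{-3/4}c^{-1/2}m^{-1/4}$.

*Votes, lower bound.* Add an independent uniform variable on $[0,1/m)$ to $z$, and call the result $z'$. Its conditional density is
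$$\kappa_\sigma(u,z')=m\,\mathbb P\left(\mathrm{Bin}(m,\tfrac12+u)=\lfloor mz'\rfloor\right).$$
By the de Moivre–Laplace local limit theorem, $\sigma\kappa_\sigma(u,\frac12+u+\sigma v)$ converges to the $N(0,1-4u^2)$ density at $v$, uniformly for $|u|\le1/4$ and $|v|\le M$. Lemma 11 therefore applies, for small enough $u_0$, with $\nu$ equal to $\theta$ times the standard normal density on $[-M,M]$.

Generate $y$ as in that lemma, and retain only $z=\lfloor mz'\rfloor/m$. Both distributions lie in $\mathcal V(c,m)$ and have the same law of $(z,y)$. Individual votes can be generated by arranging $mz$ ones uniformly at random. They are then independent Bernoulli$(p)$ variables given $u$, and the observed laws still agree.

Lemma 7 gives $R_\infty\ge\frac12\theta e_L\sqrt{\mu\sigma/c}$ for large $m$. As $\theta\to1$ and $L,M\to\infty$, both $\mu$ and $e_L$ tend to $\sqrt{2/\pi}$. This matches the upper bound. ∎

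*Proof of Corollary 5.* In the construction for general noise, $P_+\in\mathcal P(c,\sigma)$ and $P_-\in\mathcal P(2c/(1-\theta),\sigma)$. The two expected errors sum to at least the gap between the Bayes errors. Dividing by $\sqrt{\sigma/(2\pi c)}$ and letting $\sigma\to0$ gives
$$\lambda\left(1+\sqrt{(1-\theta)/2}\right)\ge\theta e_L\sqrt{2\pi\mu}.$$
Let $\theta,\mu\to1$ and $L\to\infty$. ∎

## D Supplementary for Section 4

We prove Theorem 6. Write $r=r_k$ and $w_*=\phi(r)$. For finite $k$ we have $(\sigma/w_*)^k=r$. The $n^{-1/2}$ lower bound is Lemma 7.

### D.1 Upper bounds

*The case $k=\infty$.* As before, $\mathbb E[Yh(z)]\le A$ for every $h\in\mathcal H$. Take $h(z)=\operatorname{sign}(z-p_*)$ and put $d=|\eta-1/2|$. Chebyshev's inequality gives
$$\mathbb E[|s|-sh(z)\mid x]\le4d\min\{1,\sigma^2/\phi(d)^2\}\le4r,$$
where the last step uses $\phi(d)\ge\sigma d/r$ for $d>r$. Now apply Lemmas 8 and 9.

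*Finite $k$.* Fix a smooth $g\in\mathcal H$ equal to the sign function outside $[-\frac12,\frac12]$. Put $g_{t,w}(z)=g((z-t)/w)$ and $B=2\|g^{(k)}\|_\infty/k!$. Estimate $\beta$ by $(1-\hat A)/2$, where
$$\hat A=\sup_{t\in\mathbb R,\ w>0}\left\{\mathbb E_n[Yg_{t,w}(z)]-B(\sigma/w)^k\right\}.$$
This differs from its population version by at most $2D_n$.

Expand $g_{t,w}(p+\epsilon)$ around $p$ to order $k-1$. Since $\mathbb E[(Y-s)\epsilon^j\mid x]=0$ for $0\le j<k$, only the remainder contributes, and
$$|\mathbb E[(Y-s)g_{t,w}(z)]|\le B(\sigma/w)^k.$$
So the population supremum is at most $A$.

Now take $t=p_*$ and $w=w_*$. By (4), $g_{t,w}(z)=\operatorname{sign}(s)$ unless $|s|\le2r$ or $|\epsilon|>w_*/2$. By Markov's inequality, the latter event has probability at most $2^kr$. The population supremum is therefore at least $A-(4+2^{k+1}+2B)r$. Lemma 8 completes the proof. ∎

### D.2 Lower bounds

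It suffices to construct distributions in which $\eta$ lies in an interval of radius at most $r$ around $1/2$, with $f'\ge w_*/r$ on that interval. Monotonicity of $\phi(d)/d$ then gives (4) there, and $f$ can be continued outward by the increments of $\phi$. If $\phi(d)=cd$, one may instead continue along the tangent lines, which keeps $f$ differentiable with $f'\ge c$.

*The case $k=\infty$.* Use the pair from Appendix B.2 with $c=\sigma/r$. It gives $R_n\ge r/4$.

*Finite $k$.* Write $w=w_*$, and take $\sigma$ so small that $w\le1/4$ and $\sigma/w=r^{1/k}\le1/4$. Let the instance $u$ be uniform on $[-w,w]$. For independent fair signs $\xi_1,\dots,\xi_k$, put
$$\epsilon=\frac\sigma k\sum_j\xi_j,\qquad \Pi=\prod_j\xi_j,\qquad z=\tfrac12+u+\epsilon.$$
Then $|\epsilon|\le\sigma$, $z\in[0,1]$, and $\mathbb E[\Pi\epsilon^j]=0$ for $0\le j<k$.

Fix a smooth function $\Gamma$ supported in $[-\frac12,\frac12]$, with $|\Gamma|\le1$, $\Gamma(-v)=(-1)^{k-1}\Gamma(v)$, and $\Gamma(v)=v^{k-1}$ on $[-\frac14,\frac14]$. For fixed $u$, define
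$$H(u)=\mathbb E\,\Gamma\!\left(\frac{u-\epsilon}w\right),\qquad K(u)=\mathbb E\left[\Pi\,\Gamma\!\left(\frac{u-\epsilon}w\right)\right].$$
Both vanish outside $[-w,w]$. Applying the fundamental theorem of calculus once for each sign gives
$$K(u)=(-1)^kk^{-k}\,r\;\mathbb E\,\Gamma^{(k)}\!\left(\frac{u-U}w\right), \tag{7}$$
where $U$ is a sum of $k$ independent uniform variables on $[-\sigma/k,\sigma/k]$. Thus $K$ is odd and $|K'|\le\|\Gamma^{(k+1)}\|_\infty\,r/w$.

With $a=1/(2+2\|\Gamma^{(k+1)}\|_\infty)$, define two distributions by
$$\mathbb E_0[Y\mid u,\xi]=\frac{ru}w+a\,\Pi H(u),\qquad \mathbb E_1[Y\mid u,\xi]=\frac{ru}w+aK(u).$$
Both expressions lie in $[-1,1]$. The covariance conditions hold in the first distribution because $\mathbb E[\Pi\epsilon^j]=0$, and in the second by independence.

In both distributions, $s$ is an odd function of $u$ with derivative in $[r/(2w),3r/(2w)]$. Hence $|\eta-1/2|\le r$, and $1/2+u=f(\eta)$ with $f'\ge w/r$, as required.

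The marginal laws of $z$ agree. The terms involving $a$ contribute $\frac a{2w}\mathbb E[\Pi H(\zeta-\epsilon)]$ and $\frac a{2w}\mathbb E K(\zeta-\epsilon)$, respectively, to the density of the signed measure $\mathbb E[Y;z\in\cdot\,]$ at $1/2+\zeta$. With $\epsilon'$ an independent copy of $\epsilon$, both equal
$$\frac a{2w}\,\mathbb E\left[\Pi\,\Gamma\!\left(\frac{\zeta-\epsilon-\epsilon'}w\right)\right].$$
So the laws of $(z,y)$ agree.

Finally, $s$ has the sign of $u$ in both distributions, and $|U|/w\le1/4$. By (7),
$$|\beta_1-\beta_0|=\frac a{2w}\left|\int_0^wK(u)\,du\right|=\frac{a\,r}{2k^k}\left|\mathbb E\,\Gamma^{(k-1)}(-U/w)\right|=\frac{a\,(k-1)!}{2k^k}\,r.$$
Lemma 7 completes the proof. ∎
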